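\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{A short convergence proof for the Newton method for semismooth vector fields on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Oliveira and Ferreira showed that the Newton method based on the Clarke generalized covariant derivative converges superlinearly to a regular singularity of a semismooth vector field, and with order $1+\mu$ when the field is $\mu$-order semismooth. We give a short, self-contained proof of this theorem. In a local orthonormal frame, the generalized derivative is the convex hull of the cluster values of one bounded matrix function. Hence a single compact convex set of invertible matrices contains all generalized derivatives near the singularity, and one inequality then yields convergence and both rates. No distance on the tangent bundle, Banach lemma or curvature constant is needed. We also recover the other two convergence theorems of those authors, with their original constants.
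\end{abstract}

\section{Introduction}\label{sec:int}

Many tools of nonsmooth analysis, together with the algorithms built on them, now have Riemannian counterparts. One of these algorithms is the nonsmooth Newton method of Kummer \cite{Kummer} and of Qi and Sun \cite{QiSun}, which de Oliveira and Ferreira \cite{OF} adapted to locally Lipschitz continuous vector fields. Their main theorem \cite[Theorem~19]{OF} concerns a singularity at which the field is semismooth and every generalized covariant derivative is invertible. It asserts that near such a point the method is well defined and converges superlinearly, with order $1+\mu$ under $\mu$-order semismoothness. The method has since been globalized \cite{OO}, made inexact \cite{DL} and used within an augmented Lagrangian scheme \cite{ZBDZ}. Both \cite{OO} and \cite{ZBDZ} take the basic properties of the generalized derivative from \cite{OF}.

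The aim of this paper is to give a simpler proof of that theorem. The original proof rests on seven preliminary results \cite[Lemmas~5, 14, 17, Theorems~8, 10, 15, Proposition~12]{OF}. It introduces a distance on the tangent bundle, compares two notions of Lipschitz continuity, transfers the Rademacher theorem through charts of the tangent bundle, and studies upper semicontinuity under parallel transport. It then applies the Banach lemma and an intermediate convergence theorem, which involves a constant $K_p$ measuring the spreading of geodesics. We use two preliminary results instead. The point is to fix a smooth orthonormal frame. Unlike parallel transport, a frame identifies all nearby tangent spaces consistently, and it turns the generalized derivative into an object of elementary matrix analysis. The constant $K_p$, which can be infinite, is not needed either, because the differential of the exponential map at the origin is the identity.

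Several ingredients are known. The algebraic estimate \eqref{eq:step} is the usual one for the Newton method. It appears in \cite{QiSun} and, on manifolds, in \cite{FFY,OF}, the two works closest to this one. Reading convergence and its rate from a one-step estimate is also the approach of \cite{FFY} for differentiable fields. Enclosing nearby derivatives in a closed convex set is the standard reason for the upper semicontinuity of the Euclidean generalized Jacobian, see \cite[Section~2.6]{Clarke}. Manton \cite{Manton} analyzes smooth Newton methods in charts, and Weigl and Schiela \cite{WS} work in local trivializations with a prescribed Newton derivative. Our semi-local argument uses nested balls, in the spirit of Pt\'ak \cite{Ptak}. What we contribute is a direct route from the definitions to the theorem. No result of the papers just mentioned is used in the proofs.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:na} treats the generalized derivative. Section~\ref{sec:nm} contains the three convergence theorems of \cite{OF}. The main one is Theorem~\ref{th:main}, and its proof uses only Lemma~\ref{le:exp}, Proposition~\ref{pr:trap} and \eqref{eq:step}. Section~\ref{sec:ex} gives an example with $K_p=\infty$, and Section~\ref{sec:con} closes the paper.

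\section{Notation and Auxiliary Results}\label{sec:not}

Throughout, $M$ is a connected, complete, smooth Riemannian manifold of dimension $n\geq1$, with distance $d$ and Levi-Civita connection $\nabla$; see \cite{doCarmo} for the basic facts. We write $B_r(p)$ and $B_r[p]$ for open and closed balls, $r_p$ for the injectivity radius at $p$, and $P_\gamma$ for parallel transport along a curve $\gamma$. Linear maps carry the operator norm. If $d(p,q)<r_q$, there is a unique minimal geodesic between $p$ and $q$. The symbols $P_{pq}$, $P_{qp}=P_{pq}^{-1}$ and $\exp_p^{-1}q$ then refer to that geodesic, so that $\|\exp_p^{-1}q\|=d(p,q)$.

We use two classical Euclidean results.
\begin{itemize}
\item \emph{Rademacher theorem} \cite[Section~3.1]{EG}: a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is differentiable almost everywhere.
\item \emph{Compactness of convex hulls} \cite[Theorem~17.2]{Rock}: in a finite-dimensional real vector space, the convex hull $\co S$ of a compact set $S$ is compact.
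\end{itemize}

The following crude bound on the exponential map will be enough.

\begin{lemma}\label{le:exp}
Let $\bar p\in M$. For all sufficiently small $\delta>0$,
$$
d(\exp_pu,\exp_pv)\leq 2\|u-v\|,\qquad p\in B_\delta(\bar p),\quad u,v\in T_pM,\quad \|u\|,\|v\|<2\delta.
$$
\end{lemma}
\begin{proof}
The function $(p,v)\mapsto\|(d\exp_p)_v\|$ is continuous on $TM$ and equals $1$ at $(\bar p,0)$. For small $\delta$, it is therefore at most $2$ whenever $p\in B_\delta(\bar p)$ and $\|v\|<2\delta$. Thus $\exp_p$ maps the segment from $u$ to $v$ to a curve of length at most $2\|u-v\|$.
\end{proof}

\section{Nonsmooth Analysis}\label{sec:na}

In this section we show that generalized derivatives exist and that they are uniformly invertible near a regular point. We first recall the notions involved.

\begin{definition}\label{def:lip}
A vector field $X$ on $M$ is locally Lipschitz continuous if each point has a neighborhood $U$ and a constant $L>0$ such that
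\begin{equation}\label{eq:lip}
\|P_\gamma X(p)-X(q)\|\leq L\,d(p,q)
\end{equation}
for all $p,q\in U$ and every minimal geodesic $\gamma$ from $p$ to $q$.
\end{definition}

The definition in \cite{OF} imposes the corresponding bound along all geodesics, so it implies this one. By \eqref{eq:lip}, the function $\|X\|$ is continuous. Let $\mathcal D_X$ be the set of points where $X$ is differentiable.

\begin{definition}\label{def:clarke}
The Clarke generalized covariant derivative of $X$ at $p$ is the set of operators on $T_pM$ given by
$$
\partial X(p):=\co\Big\{\lim_{j\to\infty}P_{q_jp}\,\nabla X(q_j)\,P_{pq_j}:~ q_j\in\mathcal D_X,~q_j\to p,~\text{the limit exists}\Big\}.
$$
The field $X$ is regular at $p$ if every element of $\partial X(p)$ is invertible.
\end{definition}

This is \cite[Definition~11]{OF}, with the transport on the right written out.

\begin{proposition}\label{pr:trap}
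Let $X$ be a locally Lipschitz continuous vector field and let $\bar p\in M$.
\begin{itemize}
\item[(i)] The set $\partial X(\bar p)$ is nonempty.
\item[(ii)] If $X$ is regular at $\bar p$, there are $\delta,\beta>0$ such that, for $p\in B_\delta(\bar p)$, every $V\in\partial X(p)$ is invertible and satisfies $\|V^{-1}\|\leq\beta$.
\end{itemize}
\end{proposition}
\begin{proof}
Apply the Gram--Schmidt process in a chart around $\bar p$ to get a smooth orthonormal frame $E_1,\dots,E_n$. Take $r>0$ such that the chart domain contains $B_{3r}[\bar p]$ and \eqref{eq:lip} holds on $U:=B_r(\bar p)$. A minimal geodesic $\gamma$ from $p\in U$ to $q\in U$ stays in the compact ball $B_{3r}[\bar p]$, where all $\|\nabla E_i\|$ are bounded by some $c$. Integrating along $\gamma$, we obtain
\begin{equation}\label{eq:frame}
\|P_\gamma E_i(p)-E_i(q)\|\leq c\,d(p,q).
\end{equation}
Since $P_\gamma$ is an isometry, the components $f_i:=\langle X,E_i\rangle$ satisfy
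$$
f_i(p)-f_i(q)=\langle P_\gamma X(p)-X(q),\,P_\gamma E_i(p)\rangle+\langle X(q),\,P_\gamma E_i(p)-E_i(q)\rangle .
$$
As $\|X\|$ is bounded on $U$, \eqref{eq:lip} and \eqref{eq:frame} show that the $f_i$ are Lipschitz on $U$. By the Rademacher theorem, applied to $(f_1,\dots,f_n)$ in the chart, $D:=\mathcal D_X\cap U$ is dense in $U$. The product rule $\nabla_vX=\sum_i\big(df_i(v)E_i+f_i\nabla_vE_i\big)$ shows that $\nabla X$ is bounded on $D$.

Now use the frame to identify every $T_pM$, $p\in U$, isometrically with $\mathbb R^n$. Then $\nabla X$ becomes a bounded function $A:D\to\mathbb R^{n\times n}$. By \eqref{eq:frame}, the matrices of $P_{pq}$ and $P_{qp}$ tend to the identity as $q\to p$. The transports can therefore be deleted from Definition~\ref{def:clarke}, which gives
\begin{equation}\label{eq:cluster}
\partial X(p)=\co S(p),\qquad S(p):=\bigcap_{t>0}\overline{A(D\cap B_t(p))},\qquad p\in U.
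\end{equation}
Here $S(p)$ is the set of cluster values of $A$ at $p$. It is a nested intersection of nonempty compact sets. Hence $S(p)$, and with it $\partial X(p)$, is nonempty and compact. This proves (i).

Suppose that $X$ is regular at $\bar p$. The invertible matrices form an open set, so for a small $\eta>0$ they contain the compact convex set
$$
C:=\partial X(\bar p)+\{H\in\mathbb R^{n\times n}:~\|H\|\leq\eta\}.
$$
The function $A$ is bounded, and all its cluster values at $\bar p$ are interior points of $C$. Consequently $A(D\cap B_\delta(\bar p))\subset C$ for some $\delta\in(0,r)$. Since $C$ is closed and convex, \eqref{eq:cluster} gives $\partial X(p)\subset C$ for all $p\in B_\delta(\bar p)$. Thus (ii) holds with $\beta:=\max_{H\in C}\|H^{-1}\|$.
\end{proof}

\section{The Newton Method}\label{sec:nm}

From now on, $X$ is a locally Lipschitz continuous vector field on $M$. We look for a \emph{singularity} of $X$, that is, a point $p_*$ with $X(p_*)=0$, by the method of \cite{OF}.

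\begin{algorithm}[Newton method]\label{alg}
Start from $p_0\in M$. For $k=0,1,\dots$, as long as $X(p_k)\neq0$, select any $V_k\in\partial X(p_k)$ and put
$$
s_k:=-V_k^{-1}X(p_k),\qquad p_{k+1}:=\exp_{p_k}s_k .
$$
\end{algorithm}

If a singularity is reached, we continue the sequence as a constant, which agrees with these formulas. The method is \emph{well defined} if, whatever choices are made, each $\partial X(p_k)$ is nonempty and consists of invertible operators. Nonemptiness always holds, by Proposition~\ref{pr:trap}(i).

\subsection{Local Convergence Analysis}

Let $p_*$ be a singularity. For $d(p,p_*)<r_{p_*}$, the vector $w_p:=\exp_p^{-1}p_*$ is the step that lands exactly at $p_*$. For $V\in\partial X(p)$, define the linearization error
$$
R(p,V):=\big\|X(p_*)-P_{pp_*}[X(p)+Vw_p]\big\|=\|X(p)+Vw_p\|.
$$
If $V$ is invertible, the Newton step $s=-V^{-1}X(p)$ satisfies $s-w_p=-V^{-1}[X(p)+Vw_p]$, and so
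\begin{equation}\label{eq:step}
\|s-w_p\|\leq\|V^{-1}\|\,R(p,V).
\end{equation}

We first record the version with explicit constants, \cite[Theorem~15]{OF}. The main theorem does not depend on it. It involves the following condition on a point $\bar p$ and constants $0<\delta<r_{\bar p}$, $0\leq\mu\leq1$ and $\epsilon,\lambda>0$ with $\epsilon\lambda<1$.
\begin{itemize}
\item[{\bf A1.}] For $p,q\in B_\delta(\bar p)$, every $V\in\partial X(p)$ is invertible, and
$$
\|V^{-1}\|\leq\frac{\lambda}{1-\epsilon\lambda},\qquad
\big\|X(q)-P_{pq}[X(p)+V\exp_p^{-1}q]\big\|\leq\epsilon\,d(p,q)^{1+\mu}.
$$
\end{itemize}
In \cite{OF}, $\lambda$ must also bound the inverses at $\bar p$, which we do not need. The statement further involves the constant of \cite{DPM},
$$
K_p:=\sup\left\{\frac{d(\exp_qu,\exp_qv)}{\|u-v\|}:~q\in B_{r_p}(p),~u,v\in T_qM,~\|v\|\leq r_p,~0<\|u-v\|\leq r_p\right\}.
$$
Taking $q=p$, $v=0$ and $u$ small shows that $K_p\geq1$.

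\begin{theorem}\label{th:A1}
Let $p_*$ be a singularity of $X$. Assume that {\bf A1} holds with $\bar p=q=p_*$ and that $\epsilon\lambda(1+\delta^\mu K_{p_*})<1$. Then, for every $p_0\in B_\delta(p_*)$, Algorithm~\ref{alg} is well defined, its iterates remain in $B_\delta(p_*)$ and converge to $p_*$, and
$$
d(p_{k+1},p_*)\leq\frac{\epsilon\lambda K_{p_*}}{1-\epsilon\lambda}\,d(p_k,p_*)^{1+\mu},\qquad k=0,1,\dots.
$$
The same holds for every smaller ball centered at $p_*$.
\end{theorem}
\begin{proof}
Put $a:=\epsilon\lambda/(1-\epsilon\lambda)$, so that the hypothesis reads $\theta:=aK_{p_*}\delta^\mu<1$. For $p\in B_\delta(p_*)$ and $V\in\partial X(p)$, \eqref{eq:step} gives $\|s-w_p\|\leq a\,d(p,p_*)^{1+\mu}\leq\|w_p\|<r_{p_*}$. By the definition of $K_{p_*}$,
$$
d(\exp_ps,p_*)\leq aK_{p_*}\,d(p,p_*)^{1+\mu}\leq\theta\,d(p,p_*),
$$
and all assertions follow by induction.
\end{proof}

\subsubsection{Local Convergence for Semismooth Vector Fields}

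We now come to the main theorem, whose hypotheses involve no constants.

\begin{definition}\label{def:ss}
The field $X$ is semismooth at the singularity $p_*$ if, for each $\epsilon>0$, there is $\delta\in(0,r_{p_*})$ such that
$$
R(p,V)\leq\epsilon\,d(p,p_*),\qquad p\in B_\delta(p_*),\quad V\in\partial X(p).
$$
It is $\mu$-order semismooth at $p_*$, where $0<\mu\leq1$, if for some $\epsilon>0$ and $\delta\in(0,r_{p_*})$ the same inequality holds with $d(p,p_*)^{1+\mu}$ in place of $d(p,p_*)$.
\end{definition}

The definition in \cite{OF} also asks for directional differentiability near $p_*$. We do not use it.

\begin{theorem}\label{th:main}
Let $X$ be a locally Lipschitz continuous vector field that is semismooth and regular at a singularity $p_*$. Then there is $\delta>0$ such that, for every $p_0\in B_\delta(p_*)$, Algorithm~\ref{alg} is well defined, and its iterates remain in $B_\delta(p_*)$ and converge superlinearly to $p_*$. If $X$ is also $\mu$-order semismooth at $p_*$, the convergence has order $1+\mu$.
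\end{theorem}
\begin{proof}
Let $\beta$ be given by Proposition~\ref{pr:trap}(ii) with $\bar p=p_*$. Choose $\delta\in(0,r_{p_*})$ so small that the conclusions of that proposition and of Lemma~\ref{le:exp} hold, and that $R(p,V)\leq d(p,p_*)/(4\beta)$ for all $p\in B_\delta(p_*)$ and $V\in\partial X(p)$.

For such $p$ and $V$, the step $s=-V^{-1}X(p)$ exists. We have $\|w_p\|<\delta$ and, by \eqref{eq:step}, $\|s-w_p\|<\delta/4$. So Lemma~\ref{le:exp} applies to $s$ and $w_p$, and since $\exp_pw_p=p_*$,
\begin{equation}\label{eq:main}
d(\exp_ps,\,p_*)\leq2\|s-w_p\|\leq2\beta R(p,V)\leq\tfrac12\,d(p,p_*).
\end{equation}
By induction, the method is well defined, stays in $B_\delta(p_*)$ and converges to $p_*$. Moreover, \eqref{eq:main} gives $d(p_{k+1},p_*)\leq2\beta R(p_k,V_k)$. As $p_k\to p_*$, the right-hand side is $o(d(p_k,p_*))$ under semismoothness, and $O(d(p_k,p_*)^{1+\mu})$ under $\mu$-order semismoothness.
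\end{proof}

\begin{remark}
At a singularity $p\in B_\delta(p_*)$ we have $s=0$, and \eqref{eq:main} forces $p=p_*$. Thus the method can stop only at $p_*$.
\end{remark}

\subsection{Semi-local Convergence Analysis}

For completeness, we also prove the Kantorovich-type result \cite[Theorem~21]{OF}. An open set $W$ is \emph{totally normal} if, for each $p\in W$, the map $\exp_p$ sends an open neighborhood $\mathcal U_p$ of $0\in T_pM$ diffeomorphically onto $W$. For $p,q\in W$, the symbol $\exp_p^{-1}q$ in {\bf A1} refers to this diffeomorphism. For other pairs, we use only that $\exp_p^{-1}q$ is a preimage of $q$ and that $P_{pq}$ is an isometry.

Note that if $\exp_p(ts)\in W$ for all $t\in[0,1]$, then $\exp_p^{-1}(\exp_ps)=s$. Indeed, the set of $t\in[0,1]$ with $\exp_p^{-1}(\exp_p(ts))=ts$ is closed and contains $0$. It is also open, because it equals $\{t\in[0,1]:ts\in\mathcal U_p\}$.

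\begin{theorem}\label{th:kant}
Assume that {\bf A1} holds with $\bar p=p_0$ and $\mu=0$. Let $0<\bar\delta<\delta$, suppose that $W:=B_{\bar\delta}(p_0)$ is totally normal, and suppose that
$$
\epsilon\lambda<\frac12,\qquad\frac{\lambda}{1-2\epsilon\lambda}\,\|X(p_0)\|\leq\bar\delta .
$$
Then Algorithm~\ref{alg} is well defined, and its iterates remain in $W$ and converge to a point $p_*$, which is the only singularity of $X$ in $B_{\bar\delta}[p_0]$. Moreover,
$$
d(p_k,p_*)\leq\frac{\epsilon\lambda}{1-2\epsilon\lambda}\,d(p_k,p_{k-1}),\qquad k=1,2,\dots.
$$
\end{theorem}
\begin{proof}
Put $\beta:=\lambda/(1-\epsilon\lambda)$, $\theta:=\epsilon\beta\in(0,1)$, $b:=\beta/(1-\theta)=\lambda/(1-2\epsilon\lambda)$ and $\rho_k:=b\|X(p_k)\|$. Suppose that $p_k\in W$ and $d(p_0,p_k)+\rho_k\leq\bar\delta$, as is the case for $k=0$. Then $s_k$ exists and $\|s_k\|\leq\beta\|X(p_k)\|=(1-\theta)\rho_k$. The geodesic $\exp_{p_k}(ts_k)$, $t\in[0,1]$, is constant or shorter than $\rho_k$, so it stays in $W$. Hence $p_{k+1}\in W$ and $s_k=\exp_{p_k}^{-1}p_{k+1}$. Since $X(p_k)+V_ks_k=0$, condition {\bf A1} yields
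\begin{equation}\label{eq:rho}
\rho_{k+1}\leq b\epsilon\,d(p_k,p_{k+1})\leq b\epsilon\|s_k\|\leq\theta\rho_k .
\end{equation}
Therefore $d(p_k,p_{k+1})+\rho_{k+1}\leq\rho_k$. This continues the induction and shows that the balls $B_{\rho_k}[p_k]$ are nested.

Their radii tend to zero, so they shrink to a point $p_*\in B_{\bar\delta}[p_0]$, and $\|X(p_*)\|=\lim_k\rho_k/b=0$. The error estimate follows from $d(p_k,p_*)\leq\rho_k$ and \eqref{eq:rho}. Finally, let $q\in B_{\bar\delta}[p_0]$ be a singularity and take $V\in\partial X(p_*)$. By {\bf A1},
$$
d(p_*,q)\leq\|\exp_{p_*}^{-1}q\|\leq\beta\|V\exp_{p_*}^{-1}q\|\leq\theta\,d(p_*,q),
$$
and so $q=p_*$.
\end{proof}

\section{An Example}\label{sec:ex}

Avoiding $K_p$ has a second benefit. On the hyperbolic plane $\mathbb H^2$ we have $r_p=\infty$, and $(d\exp_p)_v$ stretches vectors orthogonal to $v$ by the unbounded factor $\sinh\|v\|/\|v\|$. Hence $K_p=\infty$ for every $p$. The proof of \cite[Theorem~19]{OF} begins by choosing $\epsilon>0$ with $\epsilon\lambda(1+K_{p_*})<1$, so on $\mathbb H^2$ it requires that $K_p$ first be redefined with a finite radius. The proof of Theorem~\ref{th:main} needs no change, and it covers the following field.

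\begin{example}
Fix $p_*\in\mathbb H^2$ and a smooth orthonormal frame $E_1,E_2$ on $\mathbb H^2$. Let $x=(x_1,x_2)$ be the normal coordinates at $p_*$ with axes $E_i(p_*)$, and put
$$
X:=(2x_1-|x_1|)E_1+(2x_2-|x_2|)E_2 .
$$
This field vanishes at $p_*$. It is locally Lipschitz continuous by \eqref{eq:frame}, and it is differentiable exactly where $x_1x_2\neq0$. In the frame, as $x\to0$, we have $w_p=-x+O(\|x\|^2)$ and $A=\operatorname{diag}(2-\operatorname{sgn}x_i)+O(\|x\|)$. By \eqref{eq:cluster}, each $V\in\partial X(p)$ equals $H+O(\|x\|)$, where $H$ is diagonal with diagonal entries in $[1,3]$ and $Hx=X(p)$. Thus $X$ is regular at $p_*$ and $R(p,V)=O(\|x\|^2)$. Theorem~\ref{th:main} gives local quadratic convergence.
\end{example}

\section{Conclusions}\label{sec:con}

The local convergence of the semismooth Newton method on a manifold rests on two facts. In an orthonormal frame, the generalized derivatives near a regular point lie in one compact set of invertible matrices, and the exponential map is $2$-Lipschitz on short vectors. Together with the classical estimate \eqref{eq:step}, these facts give \eqref{eq:main}, from which well-definedness, convergence and both rates follow. Formula \eqref{eq:cluster} may also help in carrying other properties of the Euclidean generalized Jacobian over to vector fields.

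\begin{thebibliography}{99}

\bibitem{doCarmo} M.~P. do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, Boston, 1992.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, Philadelphia, 1990.

\bibitem{DPM} J.-P. Dedieu, P. Priouret and G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, \emph{IMA J. Numer. Anal.} 23 (2003), 395--419.

\bibitem{DL} W. Diepeveen and J. Lellmann, An inexact semismooth Newton method on Riemannian manifolds with application to duality-based total variation denoising, \emph{SIAM J. Imaging Sci.} 14 (2021), 1565--1600.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{FFY} T.~A. Fernandes, O.~P. Ferreira and J. Yuan, On the superlinear convergence of Newton's method on Riemannian manifolds, arXiv:1611.04207, 2016.

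\bibitem{Kummer} B. Kummer, Newton's method for non-differentiable functions, in \emph{Advances in Mathematical Optimization}, Akademie-Verlag, Berlin, 1988, 114--125.

\bibitem{Manton} J.~H. Manton, A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds, \emph{Numer. Math.} 129 (2015), 91--125.

\bibitem{OF} F.~R. de Oliveira and O.~P. Ferreira, Newton method for finding a singularity of a special class of locally Lipschitz continuous vector fields on Riemannian manifolds, arXiv:1810.11636, 2018. Statement numbers refer to this preprint.

\bibitem{OO} F.~R. de Oliveira and F.~R. Oliveira, A global version of the Newton method for finding a singularity of the nonsmooth vector fields on Riemannian manifolds, arXiv:2006.01559, 2020.

\bibitem{Ptak} V. Pt\'ak, Nondiscrete mathematical induction and iterative existence proofs, \emph{Linear Algebra Appl.} 13 (1976), 223--238.

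\bibitem{QiSun} L. Qi and J. Sun, A nonsmooth version of Newton's method, \emph{Math. Programming} 58 (1993), 353--367.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{WS} L. Weigl and A. Schiela, Newton's method for nonlinear mappings into vector bundles, arXiv:2404.04073, 2024.

\bibitem{ZBDZ} Y. Zhou, C. Bao, C. Ding and J. Zhu, A semismooth Newton based augmented Lagrangian method for nonsmooth optimization on matrix manifolds, arXiv:2103.02855, 2021.

\end{thebibliography}

\end{document}
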